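# FULL NEWTON STEPS WITH AN ARBITRARY BARRIER UPDATE IN LINEAR OPTIMIZATION: A NEW ALGEBRAICALLY EQUIVALENT TRANSFORMATION AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped Newton method for the transformed centering equation $\psi(xz/\mu)=\psi(\mathbf e)$ of a linear optimization problem with $n$ variables, when $\mu$ may lie far below the products $x_iz_i$. We construct a function $\psi$, depending only on $n$, with the following property. From any strictly feasible point whose products lie in $[\mu,K\mu]$ and within a factor 4 of each other, all full steps are strictly feasible, and quadratic convergence begins after
$$O\big(\sqrt{n\min\{K,n\}}+n\log_+(K/n)\big)$$
steps. For $K\ge4$, this order is optimal among transformations whose steps keep a fixed margin from the boundary and whose elasticity satisfies a doubling condition. For the limiting system $\psi(xz)=0$, which has no barrier parameter, a related function reduces the duality gap by a factor $\varepsilon$ in $O(n\log\frac1\varepsilon)$ full steps. Every transformation that preserves strict feasibility needs $\Omega(n)$ steps in the worst case. Every power function that does so needs $\Omega(n\log^2\frac1\varepsilon)$ steps, provided that $\log 2\le\log\frac1\varepsilon\le c\sqrt n$.

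**Keywords.** Algebraically equivalent transformation; Full-Newton step; Interior-point algorithm; Linear optimization; Lower bound.

**2020 Mathematics Subject Classification.** 90C51, 90C05, 90C60.

## 1. Introduction

We consider the pair of linear optimization (LO) problems
$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{$\mathscr P$}$$
$$\max\{b^Ty: A^Ty+z=c,\ z\ge0\},\tag{$\mathscr D$}$$
where $A\in\mathbb R^{m\times n}$ has full row rank and $n\ge2$.

Darvay [3] proposed to rewrite the centering equation $xz=\mu\mathbf e$ as $\psi(xz/\mu)=\psi(\mathbf e)$ before applying Newton's method. This algebraically equivalent transformation (AET) has been analyzed for many individual functions and for whole classes of them [7, 8]. The full-step algorithms obtained in this way reduce $\mu$ by a factor $1-\theta$ with $\theta=O(1/\sqrt n)$, and need $O(\sqrt n\log\frac n\varepsilon)$ iterations. Anane, Khaldi and Achache [2] obtained this bound for $\psi(t)=t^{3/2}$. Their experiments go beyond their theory in two ways: they take full steps with $\mu$ far below the initial products, and they use a constant $\theta$ together with a ratio test. Since a convex $\psi$ shortens the Newton step far from the target, these experiments suggest a question. *Can the transformation itself do the work of the line search, or even of the barrier update, and at what cost?*

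Large updates are usually combined with a step-size rule, as in [10, 12]. Ai and Zhang [1] reached $O(\sqrt n\log\frac n\varepsilon)$ by using different step lengths for the products above and below the target, and this idea was combined with the AET in [4, 6]. At the other extreme, Newton's method for $(xz)^q=0$ is primal-dual affine scaling with the constant step $1/q$. Monteiro, Adler and Resende [11] proved the bound $O(n\log^2\frac n\varepsilon)$ for it, with $q$ of order $n\log\frac n\varepsilon$. The Dikin-type method of [9] saves a logarithm by means of a normalization that couples all coordinates. The lower bounds known to us that hold for a constant reduction of the gap, or that are polynomial in $n$ for path-following methods, are of order $n^{1/3}$ [14] and of order close to $\sqrt n$ [5].

In this paper, we answer the question. Suppose that the products start at about $K\mu$, and put
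$$\mathcal N(n,K)=\sqrt{n\min\{K,n\}}+n\log_+(K/n).$$

- One explicit transformation, independent of $K$, needs $O(\mathcal N(n,K))$ full steps (Theorem 3.1). Every fixed $\theta\in(0,1)$ then gives $O(\sqrt n\log\frac n\varepsilon)$ full steps in total, with several steps per update. With no update at all, $O(n\log\frac1\varepsilon)$ full steps suffice (Theorem 3.2).
- For $K\ge4$, the order $\mathcal N(n,K)$ cannot be improved by any transformation that keeps a fixed margin from the boundary and satisfies a doubling condition (Theorem 4.2 and Corollary 4.1). Our transformation has both properties.
- For the system $\psi(xz)=0$, strict feasibility alone forces $\Omega(n)$ steps. Power functions need $\Omega(n\log^2\frac1\varepsilon)$ steps when $\log2\le\log\frac1\varepsilon\le c\sqrt n$, so the order in [11] is sharp for constant steps (Theorem 4.1).

For $K\le n$, our transformation is a coordinatewise form of the idea of [1], applied to Darvay's direction. For larger $K$ it uses a staircase that keeps the products synchronized. Our hard problem borrows from [14] the use of many facets approximating a curve, and from [5] the use of redundant constraints to make the central path oscillate. What we add is that the second-order errors of Newton's method accumulate on one oscillating coordinate, and that these losses reinforce themselves.

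Section 2 presents the directions and the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

Operations on vectors are coordinatewise, $\mathbf e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write $u_+=\max\{u,0\}$ and $\log_+u=(\log u)_+$. A superscript $+$ marks the next iterate. In estimates, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2. A Full-Newton Step Algorithm for LO

We assume that $\mathscr P$ and $\mathscr D$ are strictly feasible. For each $\mu>0$ there is then a unique feasible point with $xz=\mu\mathbf e$, the $\mu$-center, and it depends continuously on $\mu$ [13]. We call such points *centered*.

### 2.1. Transformations and their speeds

A *transformation* is a function $\psi\in C^1(0,\infty)$ with $\psi'>0$. We consider the system
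$$Ax=b,\quad A^Ty+z=c,\quad \psi(xz/\mu)=\psi(\mathbf e),\tag{$S_\mu$}$$
and, if $\psi(0+)=0$, the system
$$Ax=b,\quad A^Ty+z=c,\quad \psi(xz)=0.\tag{$S_0$}$$
The *speed* of $\psi$, which is the reciprocal of an elasticity, is
$$\sigma(t)=\frac{\psi(t)-\psi(1)}{t\psi'(t)}\ \text{ for }(S_\mu),\qquad \sigma(t)=\frac{\psi(t)}{t\psi'(t)}\ \text{ for }(S_0).$$
Put $w=xz$. Let $t=w/\mu$ for $(S_\mu)$ and $t=w$ for $(S_0)$, and write $\sigma_i=\sigma(t_i)$. At a strictly feasible point, the Newton direction is determined by
$$A\Delta x=0,\quad A^T\Delta y+\Delta z=0,\quad a+a'=-\sigma(t),\qquad\text{where } a=\frac{\Delta x}x,\ \ a'=\frac{\Delta z}z.\tag{2.1}$$
All steps in this paper are full steps. Since $\sum_i w_ia_ia_i'=0$, we have
$$\sum_i w_i(a_i^2+a_i'^2)=\sum_i w_i(a_i-a_i')^2=\sum_i w_i\sigma_i^2,\qquad (x^+)^Tz^+=\sum_i w_i(1-\sigma_i).\tag{2.2}$$
Moreover,
$$w_i^+=w_i(1+a_i)(1+a_i')=w_i\big[(1-\sigma_i/2)^2-(a_i+\sigma_i/2)^2\big].\tag{2.3}$$
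If the step is strictly feasible and $\sigma_i\ge0$, then $|a_i|,|a_i'|<1$ and $\sigma_i<2$, and (2.3) gives
$$w_i^+\le w_i(1-a_i^2),\qquad w_i^+\le w_i(1-\sigma_i/2)^2\big(1-(a_i)_+^2\big).\tag{2.4}$$

### 2.2. New search directions

Let
$$\tau=\frac1{8n},\qquad r=\exp\tau,\qquad\gamma=\frac1{24\sqrt n}.$$
Define a staircase $\Gamma$ on $(0,\infty)$ by setting, for every integer $j$,
$$\Gamma(v)=r^{j-1}\ \text{ on }[r^{j-1/2},r^j],\qquad \Gamma(v)=v^2/r^{j+1}\ \text{ on }[r^j,r^{j+1/2}].$$
It is continuous and nondecreasing, and $\tau v/3\le v-\Gamma(v)\le\tau v$. Put
$$G(v)=\max\{1,\min\{v-\gamma,\Gamma(v)\}\}.\tag{2.5}$$

Let $\psi_n$ be the transformation for $(S_\mu)$ with speed $\sigma(t)=2(1-G(\sqrt t)/\sqrt t)$. Explicitly, with $t_1=(1+\gamma)^2$,
$$\psi_n(t)=\sqrt t-1\quad(t\le t_1),\qquad\psi_n(t)=\gamma\exp\int_{t_1}^t\frac{ds}{s\sigma(s)}\quad(t>t_1).$$
For $(S_0)$, let $\psi_n^0(t)=\exp\int_1^t ds/(s\sigma(s))$, where now $\sigma(t)=2(1-\Gamma(\sqrt t)/\sqrt t)$. The algorithm evaluates only $G$ or $\Gamma$. The speeds for $(S_\mu)$ compare as follows.

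| $\psi(t)$ | $\sigma(t)$ |
|---|---|
| $t$ | $1-t^{-1}$ |
| $\sqrt t$ ([3]) | $2(1-t^{-1/2})$ |
| $t^{3/2}$ ([2]) | $\frac23(1-t^{-3/2})$ |
| $\psi_n(t)$, $t\ge2$ | between $\frac1{12}$ and $\frac14$ times $\max\{1/n,\ 1/\sqrt{nt}\}$ |

### 2.3. The algorithm

Write $v=\sqrt{xz/\mu}$.

> **Algorithm 2.3.**
> **Input:** $\varepsilon>0$; any $\theta\in(0,1)$; a strictly feasible point and $\mu=\mu^0$ with $v\le\mathbf e$ and $\|\mathbf e-v\|\le\frac14$.
> **while** $n\mu>\varepsilon$ **do**
>   $\mu:=(1-\theta)\mu$;
>   **while** $\max v>1$ **do** solve (2.1) for $\psi_n$ and take the full step.
> **end**

## 3. Complexity Analysis

In this section $v=\sqrt t$. Put $u=G(v)$ for $\psi_n$, and $u=\Gamma(v)$ for $\psi_n^0$. With $h=v(a-a')/2$, equations (2.1) and (2.2) give
$$\frac{x^+}x=\frac{u+h}v,\qquad\frac{z^+}z=\frac{u-h}v,\qquad (v^+)^2=u^2-h^2,\qquad\|h\|=\|u-v\|.\tag{3.1}$$

The first lemma shows that the flat parts of the staircase absorb the second-order error.

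**Lemma 3.1.** *Let $u=\Gamma(v)$ and $r^{j-1/2}\mathbf e\le v\le r^{j'}\mathbf e$, where $j,j'$ are integers with $r^{j'-j}\le2r^2$. Then $x^+\ge x/3$, $z^+\ge z/3$, and $v^+$ satisfies the same bounds with $j-1$ and $j'-1$.*

*Proof.* By monotonicity, $r^{j-1}\mathbf e\le u\le r^{j'-1}\mathbf e$. Since $\tau\le1/16$,
$$\|h\|^2\le n\tau^2r^{2j'}\le\tfrac12\tau r^6\,r^{2j-2}\le(1-1/r)\,r^{2j-2}.$$
Hence $r^{2j-3}\mathbf e\le(v^+)^2\le r^{2j'-2}\mathbf e$. Also $|h|\le u/4$ and $u\ge v/r$, so the bounds on $x^+$ and $z^+$ follow from (3.1). $\square$

Closer to the target, a product may run ahead of the others, but it is caught at the level $\mu$.

**Lemma 3.2.** *Let $u=G(v)$, $\max v\le3\sqrt n$ and $\|(\mathbf e-v)_+\|\le\frac14$. Then $x^+\ge x/3$, $z^+\ge z/3$, and*
$$\max v^+\le\max\{1,\max v-\gamma\},\qquad\|(\mathbf e-v^+)_+\|\le\tfrac14.$$
*If $v\le\mathbf e$, then $\|\mathbf e-v^+\|\le\|\mathbf e-v\|^2$.*

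*Proof.* If $v_i\le1$, then $u_i=1$. Otherwise $0<v_i-u_i\le\max\{\gamma,\tau v_i\}\le3/(8\sqrt n)$. Therefore
$$\|h\|^2\le\tfrac9{64}+\tfrac1{16}<\tfrac14,$$
and in fact $|h_i|\le0.46$. Since $u\ge\mathbf e$ and $v\le1.27u$, we get $(u-|h|)/v\ge\mathbf e/3$.

The bound on $\max v^+$ follows from $v^+\le u$. Finally, $v_i^+\ge\sqrt{1-h_i^2}\ge1-h_i^2$, so $\|(\mathbf e-v^+)_+\|\le\|h\|^2$. When $v\le\mathbf e$, we have $v^+\le\mathbf e$ and $\|h\|=\|\mathbf e-v\|$. $\square$

The last assertion is the quadratic convergence of Darvay's direction [3].

**Theorem 3.1.** *Let a strictly feasible point and $\mu>0$ satisfy*
$$\max xz\le4\min xz,\qquad xz\le K\mu\mathbf e,\qquad\|(\mathbf e-v)_+\|\le\tfrac14,$$
*where $K\ge1$. Apply Newton's method to $(S_\mu)$ with $\psi_n$. Then every step satisfies $x^+\ge x/3$ and $z^+\ge z/3$. After at most*
$$24\sqrt n\,\big(\min\{\sqrt K,3\sqrt n\}-1\big)+4n\log_+(K/n)+2$$
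*steps, we have $v\le\mathbf e$ and $\|\mathbf e-v\|\le\frac14$. From then on, $\|\mathbf e-v\|$ tends to zero quadratically.*

*Proof.* Take $j=\lfloor\log_r\min v\rfloor$ and $j'=\lceil\log_r\max v\rceil$. Then $r^{j'-j}\le2r^2$.

On $[\sqrt n,\infty)$ we have $G=\Gamma$. So Lemma 3.1 applies as long as $r^{j-1/2}\ge\sqrt n$. This lasts for at most $4n\log_+(K/n)+1$ steps, and each of them leaves $v>\mathbf e$.

When the condition fails, $\max v\le2r^{5/2}\sqrt n\le3\sqrt n$. Also $\max v\le\sqrt K$, because $v^+\le G(v)$. Lemma 3.2 applies to all later steps, and each of them lowers $\max v$ by $\gamma$ until $v\le\mathbf e$. $\square$

### 3.1. Iteration bounds

**Theorem 3.2.**

*(i) For every $\theta\in(0,1)$, Algorithm 2.3 is well defined and stops with $x^Tz\le\varepsilon$. For fixed $\theta$ and $n\mu^0\ge2\varepsilon$, it takes $O(\sqrt n\log\frac{n\mu^0}\varepsilon)$ Newton steps.*

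*(ii) Apply Newton's method to $(S_0)$ with $\psi_n^0$, from a strictly feasible point with $\max x^0z^0\le4\min x^0z^0$. Then all iterates are strictly feasible, and*
$$(x^k)^Tz^k\le5\exp\!\Big(-\frac k{4n}\Big)\,(x^0)^Tz^0.$$

*Proof.* (i) Before each update, $\frac34\mathbf e\le v\le\mathbf e$ and $\|\mathbf e-v\|\le\frac14$. After the update, Theorem 3.1 applies with $K=1/(1-\theta)$, and the inner loop restores these conditions. There are at most $\lceil\theta^{-1}\log(n\mu^0/\varepsilon)\rceil$ updates. At the end, $x^Tz\le n\mu\le\varepsilon$.

(ii) Choose $j,j'$ as above. Lemma 3.1 applies at every step, so
$$\max x^kz^k\le r^{2j'-2k}\le4r^{2-2k}\min x^0z^0.$$
It remains to note that $4r^2\le5$. $\square$

## 4. Lower Bounds

We begin with the restriction imposed by a single step.

**Lemma 4.1.** *Suppose that, for every LO problem with $n$ variables, the step from a centered point at which all $t_i$ equal $t$ is strictly feasible. Then $\sigma(t)<2/(1+\sqrt n)$.*

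*Proof.* Let $\ker A$ be spanned by $f=\mathbf e+(\sqrt n,0,\dots,0)^T$, and let $x=z$ be the appropriate multiple of $\mathbf e$. The projection of $\mathbf e$ on $\ker A$ is $f/2$. Hence $a_1=-\sigma(t)(1+\sqrt n)/2$, and this must exceed $-1$. $\square$

In particular, a transformation that tolerates a constant $\theta$ must depend on $n$. The bounds below are stronger because they use errors accumulated over many steps.

### 4.1. A test problem

Let $M$ be an integer exceeding a sufficiently large absolute constant, let $R\ge20$ be an integer, and let $n\ge10^5MR$. Put
$$J=\Big\lfloor\frac n{4MR}\Big\rfloor,\qquad B=n-R(2J+1)-1,\qquad\kappa=\sqrt{\frac{MR}B},\qquad s_j=\exp(-j\kappa).$$
Then
$$B\ge0.99n,\qquad\kappa\le0.01,\qquad J\kappa^2\le1,\qquad J\kappa\ge\tfrac15\sqrt{n/(MR)}\ge60.$$

The problem has $n$ nonnegative variables of three kinds:

- the *walls* $\lambda_j^{(i)}$, for $|j|\le J$ and $1\le i\le R$;
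- the *bulk* $X_1,\dots,X_B$;
- the *probe* $\xi$.

It reads
$$\min\ \frac M{2\kappa^2}\sum_{j,i}s_j^2\lambda_j^{(i)}$$
subject to
$$\frac1R\sum_{j,i}\lambda_j^{(i)}=1,\qquad X_1=\dots=X_B=\frac1R\sum_{j,i}s_j\lambda_j^{(i)},\qquad\xi=\frac1R\sum_{j,i}(-1)^j\lambda_j^{(i)}.$$
The constraints have full rank, and the problem and its dual are strictly feasible.

By symmetry and uniqueness, all copies of a variable agree on the central path and along Newton iterations started on it. We therefore write $\lambda_j,X,\xi$ for the variables and $\zeta_j,Z,R\eta$ for their dual slacks. Feasibility means
$$\sum_j\lambda_j=1,\qquad X=\sum_js_j\lambda_j,\qquad\xi=\sum_j(-1)^j\lambda_j,\tag{4.1}$$
$$\zeta_j=\frac M{2\kappa^2}s_j^2-y-\frac M{\kappa^2}s_jZ-(-1)^j\eta\tag{4.2}$$
for some scalar $y$.

Define the *position* $\phi$ by $Z=\exp(-\kappa\phi)$, and put $d_j=(s_j-Z)/(\kappa Z)$. Then
$$\zeta_l-\zeta_i=\frac M2Z^2(d_l^2-d_i^2)-\big((-1)^l-(-1)^i\big)\eta.\tag{4.3}$$
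For $|j-\phi|\le2$ we have $0.99|j-\phi|\le|d_j|\le1.02|j-\phi|$. On each side of $\phi$, the number $|d_j|$ increases with $|j-\phi|$, and it is at least $\frac12\min\{|j-\phi|,1/\kappa\}$. Hence
$$\sum_{|j-\phi|\ge3/4}d_j^{-2}\le C.\tag{4.4}$$

A strictly feasible point is *balanced* if $|\phi|\le J-2$ and no complementary product exceeds $2XZ$. The next lemma shows that the probe oscillates as $\phi$ passes through the integers.

**Lemma 4.2.** *At a balanced point the following hold.*

*(a) We have $0.9\le X/Z\le1.1$, and $\lambda_l\le C/(Md_l^2)$ whenever $|l-\phi|\ge2$.*

*(b) If $\eta\le Z^2$, the same bound on $\lambda_l$ holds whenever $|l-\phi|\ge\frac34$.*

*(c) Let $|\phi-j|\le\frac14$ for an integer $j$. If $j$ is even, then $\xi\ge\frac12$. If $j$ is odd, then $\eta>Z^2$.*

*Proof.* Let $|l-\phi|\ge2$. Choose $i$ of the same parity as $l$ with $|i-\phi|\le1$. By (4.3) and $\zeta_i>0$, we have $\zeta_l\ge MZ^2d_l^2/4$. With $\chi=X/Z$, this gives $\lambda_l\le8\chi/(Md_l^2)$. Consequently,
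$$(\chi-1)^2=\kappa^2\Big(\sum_l\lambda_ld_l\Big)^2\le\kappa^2\sum_l\lambda_ld_l^2\le5\kappa^2+\frac{24\chi}M.$$
This proves (a).

Now let $|l-\phi|\ge\frac34$, and let $i$ be an integer nearest to $\phi$. Then $d_i^2\le d_l^2/2$. If $\eta\le Z^2$, or if $i$ is even, (4.3) gives $\zeta_l\ge MZ^2d_l^2/8$. This proves (b).

If in addition $|\phi-i|\le\frac14$, the bound covers all $l\ne i$. Then (4.4) gives $\xi=(-1)^i+O(1/M)$. For even $i$ this is at least $\frac12$. For odd $i$ it is negative, so $\eta\le Z^2$ is impossible. $\square$

Along the central path, $X$ stays in $[s_J,s_{-J}]$, so $Z$ takes every positive value. We start at a centered point with $Z=1$, that is, with $\phi=0$. This point is balanced, and its common product $w^0=X$ lies in $[0.9,1.1]$.

**Lemma 4.3.** *Suppose that the iterates $0,\dots,N$ are strictly feasible. Suppose also that, at each of them, no product exceeds $2XZ$, we have $\exp(-J\kappa)\le XZ\le2$, and all speeds lie in $(0,2/\sqrt n)$. Then they are balanced. Each step issued from them has $|\Delta X/X|,|\Delta Z/Z|\le3/\sqrt B$ and changes $\phi$ by at most $\frac14$.*

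*Proof.* By (2.2),
$$B\,XZ\big[(\Delta X/X)^2+(\Delta Z/Z)^2\big]\le8XZ.$$
So $\phi$ changes by at most $4/(\kappa\sqrt B)=4/\sqrt{MR}\le\frac14$. If an iterate is balanced, Lemma 4.2(a) gives $|\phi|\le J/2+1/\kappa\le J-3$. The next iterate therefore has $|\phi|\le J-2$, and the claim follows by induction. $\square$

### 4.2. The system without a barrier parameter

In this subsection $R=20$ and $M$ is an absolute constant.

**Lemma 4.4.** *Consider $(S_0)$, and let $0\le\underline\sigma\le\sigma(t)<2/\sqrt n$ for all $t>0$. Put $W_k=w^0(1-\underline\sigma/2)^{2k}$. Suppose that the iterates $k=0,\dots,N$ are strictly feasible, satisfy $XZ\ge\max\{W_k/2,\exp(-J\kappa)\}$, and that $\phi_N\ge2P$ for a positive integer $P$. Then $N\ge P^2/2$.*

*Proof.* By (2.4), all products at iterate $k$ are at most $W_k$, so Lemma 4.3 applies. Let
$$\ell_k=1+\log\frac{W_k}{R\xi_k\eta_k}\ge1.$$
By (2.4), a step in which $\Delta\xi/\xi=a$ increases $\ell_k$ by at least $a_+^2$.

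For $1\le i\le2P$, let $k_i$ be the first index with $\phi\ge i-\frac14$. Then $|\phi-i|\le\frac14$ at that index. Fix an odd $i$, and write $\ell=\ell_{k_i}$ and $m_i=k_{i+1}-k_i$. By Lemma 4.2, at $k_i$ we have $\eta>Z^2\ge W_{k_i}/2.2$, and hence $\xi\le\frac12\exp(-\ell)$. At $k_{i+1}$ we have $\xi\ge\frac12$.

Thus $\sum a_+\ge\ell$ over these $m_i$ steps. Since $a<1$, it follows that $m_i\ge\ell$. The Cauchy–Schwarz inequality gives $\ell_{k_{i+1}}\ge\ell+\ell^2/m_i$, and so
$$\frac1{\ell_{k_i}}-\frac1{\ell_{k_{i+1}}}\ge\frac1{m_i+\ell}\ge\frac1{2m_i}.$$
Summing over the $P$ odd indices yields $\sum1/m_i\le2$. Therefore $N\ge\sum m_i\ge P^2/2$. $\square$

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$.*

*(i) Let $\psi$ be any transformation for $(S_0)$ whose iterates remain strictly feasible from every centered point of every LO problem with $n$ variables. On some such problem, the gap stays above one third of its initial value during the first $cn$ steps.*

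*(ii) Let $\psi(t)=t^q$ with $q>0$, and let $\log2\le\log\frac1\varepsilon\le c\sqrt n$. Suppose that, from every centered point of every LO problem with $n$ variables, the iterates remain strictly feasible up to and including the first one whose gap is at most $\varepsilon$ times the initial gap. Then reaching this iterate takes at least $cn\log^2\frac1\varepsilon$ steps.*

*Proof.* In both cases Lemma 4.1 gives $\sigma<2/\sqrt n$ everywhere. We use the test problem, for which $1/\kappa\ge c\sqrt n$.

(i) Take $\underline\sigma=0$. As long as $XZ\ge w^0/2$, the gap is at least $Bw^0/2>nw^0/3$. Suppose that this inequality first fails at index $N+1$. By Lemma 4.3, $X_NZ_N\le0.56$. Hence $Z_N^2\le0.63$ and $\phi_N\ge0.2/\kappa$. Lemma 4.4 gives $N\ge cn$.

(ii) The speed is the constant $\sigma=1/q$, and we take $\underline\sigma=\sigma$. Put $L=\log\frac1\varepsilon$. By (2.2), each step multiplies the gap by $1-\sigma$ on every problem. So the required number $N$ of steps does not depend on the problem, and $N\le L/\sigma+1$. For $k\le N$ and small $c$,
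$$\frac{W_k}{w^0(1-\sigma)^k}\le\exp(N\sigma^2/3)\le1.1.$$
At most $0.01n$ coordinates lie outside the bulk, and their products are at most $W_k$. Hence
$$XZ\ge0.89W_k\ge\varepsilon/2\ge\exp(-J\kappa).$$
Finally, $Z_N^2\le W_N/0.9\le1.35\varepsilon$, so $\phi_N\ge L/(4\kappa)$. Lemma 4.4 gives $N\ge cnL^2$. $\square$

Together with Theorem 3.2(ii), this shows that the staircase is faster than every power function by a factor of order $\log\frac1\varepsilon$ in the stated range.

### 4.3. The optimal speed for a given target

Let $0<\rho<1$ and $\Lambda\ge1$. We use two conditions on a transformation for $(S_\mu)$.

- It is *$\rho$-safe for $(n,K)$* if all its steps satisfy $x^+\ge(1-\rho)x$ and $z^+\ge(1-\rho)z$, for every LO problem with $n$ variables, every $\mu>0$, and every start with $xz=t\mu\mathbf e$, $1<t\le K$. In other words, a ratio test with fraction $\rho$ always accepts the full step.
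- It is *$\Lambda$-regular* if $\sigma(s)\le\Lambda\sigma(t)$ whenever $s,t\ge2$ and $\frac12\le s/t\le2$.

Positive powers and the logarithm are 2-regular. The function $\psi_n$ is 3-regular, and by Theorem 3.1 it is $\frac23$-safe for $(n,K)$ for every $K$.

**Theorem 4.2.** *If $\psi$ is $\Lambda$-regular and $\rho$-safe for $(n,K)$, then*
$$\sigma(t)\le C(\rho,\Lambda)\max\Big\{\frac1n,\frac1{\sqrt{nt}}\Big\}\qquad\text{for }1<t\le K.$$

*Proof.* Safety for $K$ implies safety for smaller values, so it suffices to bound $\sigma_*=\sigma(K)$. By Lemma 4.1, $0<\sigma<2/\sqrt n$ on $(1,K]$. Suppose that
$$\sigma_*\ge H\max\{1/n,\ 1/\sqrt{nK}\}.$$
Then $n,K\ge H^2/4$. We choose first $M$, then $R$, and then $H$ sufficiently large in terms of $\Lambda$ and $\rho$, and derive a contradiction.

Run the method on the test problem with $\mu=w^0/K$. Put $\delta=\sigma_*/\kappa$, so that
$$\frac H{\sqrt{2MRn}}\le\delta\le\frac2{\sqrt{MR}}.\tag{4.5}$$
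Call an iterate *good* if the bulk and wall products lie in $[w^0/2,w^0]$ and the probe's product lies in $(\mu,w^0]$. Let $k^*\le\infty$ be the index of the first iterate that is not good.

Steps 1–4 below concern the iterates before $k^*$ and the steps issued from them. Lemma 4.3 applies to these iterates, and $0.4\le Z^2\le1.25$. The bulk and wall speeds lie in $[\sigma_*/\Lambda,\Lambda\sigma_*]$. By (2.4), no product increases.

Write $a=\Delta\xi/\xi$, let $\sigma_0$ be the probe's speed, and put
$$\omega=\xi\eta\le1.1/R,\qquad g=\xi-\eta.$$
For large $R$, we have $\min\{\xi,\eta\}\le0.01$. By Lemma 4.2(c), $(-1)^jg>\frac13$ whenever $|\phi-j|\le\frac14$.

Call an iterate *critical* if $|g|\le\frac13$. Then $\xi,\eta<0.35$, and $\phi$ lies in a *window* $I_j=(j+\frac14,j+\frac34)$. Consecutive critical iterates lie in the same window.

A *run* is a maximal sequence of consecutive iterates before $k^*$ on which $g>0$, or on which $g\le0$. Since $\phi$ moves by at most $\frac14$, during a run it stays within distance $\frac34$ of one integer, which we call the center. A run is *complete* if its last step takes $g$ to the other side.

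*Step 1. Choice of $M$.* In this step, constants depend only on $\Lambda$. The probe contributes at most $4w^0/n$ to $\sum w_i\sigma_i^2$, so this sum is at most $Cn\sigma_*^2$. By (2.2),
$$\sum_l\Big[\Big(\frac{\Delta\lambda_l}{\lambda_l}\Big)^2+\Big(\frac{\Delta\zeta_l}{\zeta_l}\Big)^2\Big]\le CM\delta^2,\qquad|\Delta Z|\le C\sigma_*.\tag{4.6}$$
Let $\mathcal T$ be any set of indices covered by Lemma 4.2(a) or (b). Then (4.4), (4.6) and the Cauchy–Schwarz inequality give
$$\sum_{l\in\mathcal T}(1+|d_l|)\,|\Delta\lambda_l|\le C\delta/\sqrt M.\tag{4.7}$$

Consider $T$ steps inside a run with center $j$. They lower $\log(XZ)$ by at least $T\sigma_*/\Lambda$, and they change $\log Z$ by at most $2\kappa$. Write $X=s_j+\sum_l(s_l-s_j)\lambda_l$. The terms with $|l-j|\le3$ are always $O(\kappa)$. By (4.7), the sum of the remaining terms changes by $O(\sigma_*/\sqrt M)$ per step. Hence
$$T\sigma_*/\Lambda\le C\kappa+CT\sigma_*/\sqrt M.$$
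For large $M$, it follows that
$$\text{every run has at most }C/\delta\text{ iterates.}\tag{4.8}$$

Next consider a critical iterate in $I_j$. Put $\iota=(-1)^{j+1}$ and $\bar d=d_j-d_{j+1}\in[0.9,1.1]$. Each parity class carries mass at least $\frac14$ in (4.1). By Lemma 4.2(b), $\lambda_j,\lambda_{j+1}\ge\frac15$, and so $\zeta_j,\zeta_{j+1}\le6$. From (4.1) and (4.7),
$$\Delta\xi=2\iota\,\Delta\lambda_{j+1}+O(\delta/\sqrt M),\qquad\frac{\Delta X}{\kappa Z}=-\bar d\,\Delta\lambda_{j+1}+O(\delta/\sqrt M).$$
From (4.2) and (4.6),
$$\frac M\kappa Z\bar d\,\Delta Z-2\iota\,\Delta\eta=\Delta\zeta_{j+1}-\Delta\zeta_j=O(\sqrt M\delta).$$
The Newton equation of the bulk gives $-\Delta X/X-\Delta Z/Z\ge\sigma_*/\Lambda$. Dividing by $\kappa$ and substituting, we obtain for large $M$
$$\iota\Big(\frac{Z\bar d}{2X}\,\Delta\xi-\frac2{MZ^2\bar d}\,\Delta\eta\Big)\ge\frac\delta\Lambda-\frac{C\delta}{\sqrt M}\ge\frac\delta{2\Lambda}.\tag{4.9}$$
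We now fix $M$. From here on, constants may depend on $\Lambda$, $M$ and $\rho$, but not on $R$ or $H$.

*Step 2. Motion of the probe.* We have $\Delta\xi=a\xi$ and $\Delta\eta=-(a+\sigma_0)\eta$. By (4.5), the ratio $\sigma_0/\delta$ is as small as we wish when $H$ is large. Thus (4.9) gives, at a critical iterate in $I_j$,
$$(-1)^{j+1}a\,(\xi+\eta)\ge c\delta,\qquad(-1)^{j+1}\Delta g\ge c\delta.\tag{4.10}$$

At every iterate under consideration,
$$|a|(\xi+\eta)\le C\delta,\qquad|\Delta g|\le C\delta.\tag{4.11}$$
Indeed, $|\Delta\xi|\le C\delta$ by (4.1) and (4.6), and this suffices if $\xi\ge\frac12$. If $\xi<\frac12$, each parity class carries mass at least $\frac14$. By Lemma 4.2(a), there are then two walls of opposite parity, within distance 2 of $\phi$, with $\lambda_l\ge\frac1{10}$ and hence $\zeta_l\le11$. Subtracting their equations gives $\eta\le C$ by (4.3), and $|\Delta\eta|\le C\delta$ by (4.2) and (4.6). This proves (4.11).

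For large $R$, (4.5) and (4.11) give $|\Delta g|\le\frac1{12}$.

*Step 3. The probe stays above the target.* In a run with center $j$, (4.10) shows that critical steps increase $|g|$ in $I_{j-1}$, and move $g$ toward the other side in $I_j$.

Take an iterate of the run with $|g|\le\frac14$. If it lies in $I_{j-1}$, its predecessor in the run, if any, is critical, lies in $I_{j-1}$, and has $|g|$ smaller by at least $c\delta$. If it lies in $I_j$, the same holds for its successor in the run, with $I_j$ in place of $I_{j-1}$. So the iterates with $|g|\le\frac14$ form an initial and a final segment of the run, and in each segment the values of $|g|$ are spaced by at least $c\delta$.

By (4.11), $a^2\le\min\{1,C\delta^2/g^2\}$. Together with (4.8), this yields $\sum a^2\le C$ over the run. Similarly, $\sum\sigma_0\le C$ by (4.5) and (4.8). Now
$$\omega^+/\omega\ge\max\{(1-\rho)^2,\ 1-a^2-2\sigma_0\}.$$
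Hence all the steps issued from one run reduce $\omega$ by at most a constant factor.

Consider the last step of a complete run. It starts at a critical iterate and reverses the order of $\xi$ and $\eta$. By safety, the larger of the two shrinks by at most the factor $1-\rho$, while the smaller at most doubles. Therefore $\xi+\eta\le C\sqrt\omega$ before that step. By (4.10) and $|a|<1$, we also have $\xi+\eta\ge c\delta$. So $\omega\ge c\delta^2$ at that iterate.

Initially, $\omega\ge0.9/R\ge c\delta^2$. We conclude that
$$\omega\ge c\delta^2\quad\text{at all iterates up to and including }k^*.\tag{4.12}$$

*Step 4. Each complete run lowers $\sqrt\omega$ by $c\delta$.* Let $\nu$ be the value of $\sqrt\omega$ at the start of the run, and put $D=3/(1-\rho)$. For large $R$ we have $D\nu\le\frac14$.

The run contains a noncritical iterate. For the first run this is the starting point. For a later run, it follows because all critical steps in one window move $g$ in the same direction.

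Take the last iterate of the run with $|g|>D\nu$. There the larger of $\xi,\eta$ exceeds $D\nu$, and the smaller is at most $\nu$. So the next iterate belongs to the same run and has
$$|g|\ge(1-\rho)D\nu-2\nu=\nu.$$
By (4.11), at least $c\nu/\delta$ further steps are needed to complete the run. Each starts at a critical iterate with $\xi+\eta\le(D+2)\nu$, so each has $|a|\ge c\delta/\nu$ by (4.10).

By (2.4), these steps multiply $\omega$ by at most $\exp(-c\delta/\nu)$. Since $\nu\ge c\delta$ by (4.12), they leave $\sqrt\omega\le\nu-c\delta$.

*Step 5. The contradiction.* Initially $\sqrt\omega\le\sqrt{1.1/R}$. By Step 4 and (4.5), there are at most $C/(\sqrt R\,\delta)$ runs. By (4.8),
$$k^*\le\frac C{\sqrt R\,\delta^2}<\infty.$$
By (2.3) and (4.6), a step reduces a bulk or wall product by a relative amount of at most $\Lambda\sigma_*+C\delta^2$. Since $\sigma_*/\delta^2=MR/(B\sigma_*)\le CR/H$, the total relative reduction is at most
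$$k^*(\Lambda\sigma_*+C\delta^2)\le\frac{C\sqrt R}H+\frac C{\sqrt R}\le\frac12,$$
once $R$ and then $H$ are large. By (4.12), the probe's product at $k^*$ satisfies
$$R\omega\ge cR\delta^2\ge cn\sigma_*^2\ge cH^2/K>\mu.$$
So the iterate $k^*$ is good, contrary to its definition. $\square$

**Corollary 4.1.** *Let $n\ge9$ and $K\ge4$, and let $\psi$ be $\Lambda$-regular and $\rho$-safe for $(n,K)$. On some LO problem with $n$ variables, Newton's method started at $xz=K\mu\mathbf e$ needs at least $c(\rho,\Lambda)\,\mathcal N(n,K)$ steps to reach $xz\le2\mu\mathbf e$.*

*Proof.* Take $A=\mathbf e^T$, $x^0=\mathbf e$ and the cost vector $z^0=K\mu\mathbf e$. The iterates remain centered, and $t^+=t(1-\sigma(t))$. By Lemma 4.1, $\sigma(t)\le\frac12$. Let
$$\Phi(t)=\int_2^t\min\{n,\sqrt{ns}\}\,\frac{ds}s.$$
By Theorem 4.2, each step from $t>2$ lowers $\Phi$ by at most $2C(\rho,\Lambda)$. Finally, $\Phi(K)\ge\frac12\mathcal N(n,K)$. $\square$

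## 5. Conclusion and Future Work

A suitable AET makes full Newton steps feasible for every barrier update. Among regular transformations that keep a fixed margin from the boundary, the optimal cost of reducing $\mu$ by a factor $K\ge4$ has order $\sqrt{nK}$ for $K\le n$, and order $n(1+\log(K/n))$ for $K\ge n$. Within this class, the transformation can replace the line search at no cost in order, while replacing the barrier update as well costs a factor $\sqrt n$.

The lower bounds depend on $\psi$ acting on each product separately. For example, with $\bar w=x^Tz/n$, Newton's method for the coupled equation $xz-\bar w\mathbf e+\bar w^{q}\mathbf e=0$ is the classical short-step method with $\theta=1/q$.

We have not shown that the margin and regularity assumptions can be removed from Theorem 4.2. Without them, our lower bounds beyond Lemma 4.1 concern only $(S_0)$. It also remains to carry the construction over to symmetric cones.
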